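# The Complexity of Approximating Kernel Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a conic combination of kernels for the support vector machine is a convex problem, and its optimal value can be approximated in polynomial time. Users, however, want the weights of the kernels. We determine the complexity of computing these weights, and find that the first digit is as hard as all the others. Deciding whether a kernel has weight zero or weight at least 0.99 is polynomial-time equivalent to solving convex quadratically-constrained quadratic programs *exactly*, even for kernels of rank at most two. For positive definite kernels, it is equivalent to linear programming with coefficients given by arithmetic circuits, even for normalized kernels close to the identity. In both cases, a polynomial-time algorithm would decide the sign of an arbitrary integer circuit. We also show, unconditionally, that the Moreau-Yosida regularized machine can return the wrong weights until its parameter is doubly exponentially small in the number of kernels.

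## 1 Introduction

The support vector machine (SVM) is a convex quadratic program, so it can be solved exactly in polynomial time (Kozlov et al., 1980). When the kernel is learned as a combination $\sum_j\eta_jK_j$, the problem becomes a quadratically-constrained quadratic program, or QCQP (Lanckriet et al., 2004). Bach et al. (2004) identified this QCQP as the dual of a block $\ell_1$ classifier, the *support kernel machine* (SKM). They smoothed it by Moreau-Yosida (MY) regularization, and proved that the resulting weights satisfy approximate optimality conditions. Later algorithms control the duality gap or the objective value (Rakotomamonjy et al., 2008, Moeller et al., 2014).

These guarantees do not say that the computed weights are close to optimal ones. Yet the weights are what tell us which sources of data matter. In this paper we ask whether they can be computed in polynomial time, even roughly.

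They cannot, unless there is a polynomial-time algorithm for PosSLP, the problem of deciding whether an integer given by an arithmetic circuit is positive. This problem captures polynomial-time computation with exact unit-cost arithmetic, and it is not known to lie in NP (Allender et al., 2009). We prove matching upper and lower bounds, which give the last two rows of the following table.

| Kernels | Complexity of approximating the weights |
|---|---|
| linear, one feature each | polynomial time (a quadratic program) |
| positive definite | equivalent to linear programming with circuit coefficients |
| linear, at most two features each; or arbitrary | equivalent to exact convex QCQP |

The closest earlier results concern exact decisions in more expressive problems. Tarasov and Vyalyi (2008) reduced PosSLP to exact semidefinite feasibility, and Bodirsky et al. (2024) reduced stochastic games to the same problem. Our reductions need only discs, and they tolerate a constant error in the answer. The distinction between nearly solving a problem and being near a solution was developed by Etessami and Yannakakis (2010), who proved that approaching a three-player Nash equilibrium is PosSLP-hard. Polynomial-time results in convex optimization, such as that of Slot et al. (2025), concern the first notion. Bastounis et al. (2021) prove barriers to computing minimizers when the input is known only approximately, whereas our inputs are exact. We know of no earlier hardness result for approximating the weights in convex kernel learning.

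Section 2 states the main theorem. Section 3 treats general kernels and Section 4 positive definite ones. Section 5 turns to MY regularization. The longer proofs are in the appendices.

## 2 Computing the kernel weights

In this section, we recall the SKM, define the problems to be compared, and state the main result.

### 2.1 Support kernel machine

We are given positive semidefinite matrices $K_1,\dots,K_m\in\mathbb Q^{n\times n}$, labels $y\in\{-1,1\}^n$ and a rational $C>0$. Let $e$ be the vector of ones, $D(y)$ the diagonal matrix of labels, and $\Delta$ the probability simplex. We take all block weights $d_j$ of Bach et al. (2004) equal to one, since they can be absorbed in the kernels. The problem is

$$(S)\qquad \min_{\alpha\in\mathcal A}\ J(\alpha)=\max_jJ_j(\alpha),\qquad J_j(\alpha)=\tfrac12\alpha^\top D(y)K_jD(y)\alpha-e^\top\alpha,$$

where $\mathcal A=\{0\le\alpha\le C,\ y^\top\alpha=0\}$. A vector $\eta\in\Delta$ is *optimal* if it maximizes $\psi(\eta)=\min_{\mathcal A}\sum_j\eta_jJ_j$. Equivalently, given any solution $\alpha$ of $(S)$, $\eta$ is supported on the kernels that attain $J(\alpha)$, and $\alpha$ minimizes $\sum_j\eta_jJ_j$ on $\mathcal A$.

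When $K_j$ is the Gram matrix of feature blocks $x_{j1},\dots,x_{jn}$, the SKM classifier $w^\top x+b$ minimizes $\frac12(\sum_j\|w_j\|)^2$ plus $C$ times the total hinge loss. It satisfies $w_j=\eta_j\sum_i\alpha_iy_ix_{ji}$ for an optimal $\eta$.

We consider two tasks.

- **Weights.** Given also a rational $\varepsilon>0$, find a vector within $\varepsilon$ of some optimal $\eta$ in the $\ell_\infty$-norm.
- **Gap.** Given a distinguished kernel, decide whether its weight is at least $0.99$ in every optimal $\eta$, or zero in every optimal $\eta$. One of the two is promised.

Solving Weights with $\varepsilon=0.49$ solves Gap.

### 2.2 Exact problems

A *circuit number* is a quotient of two integers, each given by a circuit with input $1$ and operations $+,-,\times$. The denominator is positive. For example, $2^{-2^k}$ has a description with $O(k)$ gates.

- **CircuitLP.** Decide whether $A\xi+b\le0$ has a solution, where the entries of $A$ and $b$ are circuit numbers.
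- **ExactQCQP.** Decide whether the program $\min\{\xi_1: f_l(\xi)\le0\ \forall l\}$ has an optimal solution with $\xi_2\le0$. Here
$$f_l(\xi)=\sum_{i\in S_l}\xi_i^2+\sum_iA_{li}\xi_i+b_l,\tag{1}$$
the coefficients are circuit numbers, and the constraints include bounds $\pm\xi_i-R\le0$ on all variables.

Any rational convex QCQP with bounded variables takes this form after $LDL^\top$ factorizations and the addition of variables. Thus ExactQCQP covers feasibility, comparison of the optimal value with a threshold, and comparison of a coordinate of the solution with a threshold. PosSLP is a special case of CircuitLP.

### 2.3 Main result

Equivalence below means polynomial-time Turing equivalence. The reductions to Gap are many-one and use $C=2$.

**Theorem 1**

*(a) For arbitrary kernels, Weights, Gap and ExactQCQP are equivalent. This remains true for linear kernels on rational feature blocks of dimension at most two. It also remains true if the coefficients in ExactQCQP are written in binary.*

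*(b) For positive definite kernels, Weights, Gap and CircuitLP are equivalent. This remains true if every $K_j$ has unit diagonal and $\|K_j-I\|\le0.01$.*

The construction for part (a) shows that prediction is hard as well.

**Corollary 2** *For blocks of dimension at most two, it is ExactQCQP-hard to decide whether all optimal classifiers take a value at least $0.99$ at a given test point, or all take the value $-1$.*

### 2.4 Two tools

The first tool turns asymptotic arguments into polynomial-time reductions. Bodirsky et al. (2024) use the same device.

**Lemma 3** *Let $\Phi(\delta)$ be a first-order formula over the reals, of length $L$, with integer coefficients, bounded degree and a bounded number of quantifier blocks. If $\Phi(\delta)$ holds for all small enough $\delta>0$, then it holds for $0<\delta\le2^{-2^{\mathrm{poly}(L)}}$.*

**Proof.** Quantifier elimination gives an equivalent formula in univariate integer polynomials whose degrees and coefficient lengths are at most $2^{\mathrm{poly}(L)}$ (Basu et al., 2006, Chapter 14). By Cauchy's bound, those that are not identically zero have no root in the stated interval. ∎

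In our applications, the formula describes minimizers and multipliers of explicit semialgebraic programs. Circuit gates are represented by additional quantified variables.

The second tool evaluates circuits using only small numbers.

**Lemma 4** *Let $\odot$ be an operation with $|x\odot y|\le2|xy|$ for $|x|,|y|\le1/8$, and with $x\odot y=xy(1+o(1))$ as $x,y\to0$. Given circuit numbers $N_1,\dots,N_r$, we can construct in polynomial time a program with input $\delta\in(0,1/8]$ and steps of the forms $x\odot y$ and $x\odot y\pm x'\odot y'$, such that:*

- *all its values lie in $[-\delta,\delta]$;*
- *as $\delta\to0$, it computes a number $\omega>0$ and numbers $\omega^k(N_i+o(1))$ for all $i$ and $1\le k\le8$.*

*If $\odot$ is the ordinary product, the $o(1)$ terms vanish.*

**Proof.** Represent $N$ by a pair $(p,q)$ with $q>0$ and $p/q\to N$, starting from $(\delta,\delta)$ for $1$. Sums and differences are represented by $(p\odot q'\pm p'\odot q,\ q\odot q')$, products by $(p\odot p',\ q\odot q')$, and quotients by $(p\odot q',\ q\odot p')$. Let $\omega$ be the $\odot$-product of the denominators of the outputs. Multiply each numerator by the other denominators, and then repeatedly by $\omega$. Values stay in $[-\delta,\delta]$ because $4\delta^2\le\delta$. ∎

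## 3 General kernels

In this section, we prove Theorem 1(a) and Corollary 2. The reduction uses two groups of kernels. Kernels of small weight evaluate a circuit. The others compete for the remaining weight, and the result of the circuit decides the competition.

### 3.1 Penalty formulation

We first make the two possible answers robust to perturbation (see Appendix A for the proof).

**Lemma 5** *From an instance of ExactQCQP, we can construct in polynomial time circuit numbers $\tau>0$ and $\epsilon\in(0,1/2]$, and functions $H_l$ of the form (1) that include bounds $\pm\xi_i-R'$, with the following property. Let $H=\max_lH_l$ and $F(\xi)=\epsilon\xi_1+\max(0,H(\xi))$.*

- *If the answer is yes, some $\xi^0$ satisfies $H(\xi^0)\le-1000\tau$ and $F(\xi^0)\le\min F+\tau$.*
- *If the answer is no, $H>0$ at every minimizer of $F$.*

### 3.2 Arithmetic on a circle

Let $s(t)=1-\sqrt{1-t^2}$. The operation

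$$x\odot y=\tfrac12\big(s(x+y)-s(x-y)\big)=\frac{2xy}{\sqrt{1-(x+y)^2}+\sqrt{1-(x-y)^2}}$$

satisfies the hypotheses of Lemma 4. Let $S_l,A_{li},b_l$ now denote the data of $H_l$. Using only $s$ and linear forms, we can compute constants

$$a_{li}=\omega^2(A_{li}+o(1)),\quad \hat b_l=\omega^8(b_l+o(1)),\quad a_0\sim\omega^2,\quad a_*\sim\epsilon\omega^2,\quad \kappa\sim\omega^7.$$

To multiply a constant by a variable, we use $T(a,v)=s(a+v)-s(a)$, which is convex in $v$. Introduce variables $u_i,v_i$, and define the *rows*

$$p_l=2\sum_{i\in S_l}s(u_i)+\sum_iT(a_{li},v_i)+\hat b_l,\qquad p_i^\pm=T(\pm a_0,u_i)\mp v_i-\kappa .$$

The rows $p_i^\pm$ make $u\approx\omega^4\xi$ and $v\approx\omega^6\xi$ two copies of the same vector, so that $p_l\approx\omega^8H_l(\xi)$. With $p_*=T(a_*,v_1)$, consider

$$(R_\delta)\qquad \min\ t+p_*\quad\text{s.t.}\quad t\ge0,\qquad p\le t\ \text{ for every row }p .$$

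Its Lagrange multipliers sum to one. Let $\lambda_*$ be the multiplier of $t\ge0$. The next lemma is also proved in Appendix A.

**Lemma 6** *For all small enough $\delta$, the following holds at every optimal primal-dual pair of $(R_\delta)$. If the answer is yes, then $\lambda_*\ge0.998$. If the answer is no, then $t>0$, and so $\lambda_*=0$.*

Since $s(t)\le t^2$, Lemma 3 shows that a small enough $\delta$ is obtained by applying $s$ polynomially many times to any $\sigma\in(0,1/8]$. All constants in $(R_\delta)$, including the numbers $s(a)$, are therefore linear forms in a sequence of *gates*

$$z_k=s(\ell_k),\qquad k=1,\dots,K.$$

Here $\ell_1=\sigma$, and each later $\ell_k$ is a linear form in earlier gates, with bounded coefficients. All $|\ell_k|$ are at most $\sigma$.

### 3.3 Enforcing the circuit

We now make the gates into variables. Introduce $h,c_0,\dots,c_K$, write $z_k=c_0-c_k$, and put $\ell_1=\sigma c_0$. Each remaining occurrence of $s(\ell')$ in a row or in $p_*$ has an argument $\ell'$ that involves $u$ or $v$. Replace it by $z'=c_0-c'$, with a new variable $c'$. The rows and $p_*$ are now linear forms. Consider

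$$(D)\qquad\begin{array}{ll}\max& h-\theta p_*+\mu\sum_{k=0}^Kc_k\\[2pt] \text{s.t.}& |c_0|\le1,\qquad \ell_k^2+c_k^2\le1,\qquad \ell'^2+c'^2\le1,\\[2pt] & |h|\le1,\qquad |h+\theta p|\le1\ \text{ for every row }p.\end{array}$$

This program has the form $\max\{g^\top x:\|B_jx\|\le1\ \forall j\}$, where each $B_j$ has at most two rows. Its feasible set is bounded and contains $0$ in its interior. We normalize its multipliers by $g=\sum_j\lambda_jB_j^\top B_jx$. Its optimal value is then $V=\sum_j\lambda_j$.

**Lemma 7** *There are inverse-polynomial parameters $\mu\gg\theta\gg\sigma$ for which every optimal primal-dual pair of $(D)$ has the following properties.*

1. *All variables lie in $[-1,1]$, $c_0=1$, and $z_k=s(\ell_k)$ for all $k$.*
2. *The multipliers of the first line of constraints sum to at most $0.001$.*
3. *The point $(t,u,v)$ with $t=(1-h)/\theta$, together with the multipliers of the second line, is optimal for $(R_\delta)$.*

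The proof is in Appendix B. In particular, $1\le V\le1.001$.

### 3.4 The training set

Let $d$ be the number of variables of $(D)$, and let $\mathbf e_i$ denote the coordinate vectors. Note that $g_h=1$. For each coordinate $i\ne h$, form the two vectors

$$\pi=\mathbf e_h\pm d\,(\mathbf e_i-g_i\mathbf e_h),$$

which satisfy $g^\top\pi=1$. For each $\pi$ and each label $y=\pm1$, create a training point with blocks $yB_j\pi$. Take $C=2$.

Let $\pi_i$ be the vector attached to training point $i$, and put $x(\alpha)=\sum_i\alpha_i\pi_i$. Then

$$J_j(\alpha)=\tfrac12\|B_jx(\alpha)\|^2-g^\top x(\alpha).$$

By giving equal coefficients to the two labels, we see that $x(\mathcal A)$ contains

$$\Big\{x:\ 0\le g^\top x\le4,\ \ \sum_{i\ne h}|x_i|\le d\,g^\top x\Big\}.$$

The unconstrained minimizers of $\max_j\frac12\|B_jx\|^2-g^\top x$ are the points $Vx^*$ with $x^*$ optimal for $(D)$. They lie in the interior of this set. Hence $\eta$ is optimal if and only if it is supported on tight constraints and $\sum_j\eta_jB_j^\top B_jVx^*=g$. That is, the optimal weights are exactly the vectors $\lambda/V$.

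Distinguish the kernel of the constraint $|h|\le1$. By Lemmas 6 and 7, its weight is at least $0.998/1.001>0.99$ if the answer is yes, and zero otherwise. This reduces ExactQCQP to Gap.

The answer is also yes if and only if $(D)$ has an optimal solution with $h\ge1$. Since $(D)$ has coefficients written in binary, the two versions of ExactQCQP are equivalent.

For Corollary 2, note that $w_j=\lambda_jB_jx^*$. Thus $y_iw^\top x_i=g^\top\pi_i=1$ at every training point, and $b=0$ is the only optimal bias. Take the test point with feature $1$ in the distinguished block, $-1$ in the block of each row, and $0$ elsewhere. The classifier has value $2\lambda_*-1$ there, which proves the corollary.

### 3.5 The converse reduction

Given any kernels, consider

$$\min\ v+\tfrac\delta2\|\eta\|^2\quad\text{s.t.}\quad\alpha\in\mathcal A,\qquad J_j(\alpha)\le v+\delta\eta_j\ \ \forall j .$$

Stationarity shows that $\eta$ equals the vector of multipliers. So at every optimum, $\eta$ is the unique maximizer $\eta(\delta)$ of $\psi(\eta)-\frac\delta2\|\eta\|^2$ over $\Delta$.

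As $\delta\to0$, $\eta(\delta)$ approaches the set of optimal weights. Lemma 3 gives a circuit number $\delta$ for which the distance is at most $\varepsilon/2$. We add bounds on the variables that do not affect the optimum, and find each coordinate of $\eta(\delta)$ to within $\varepsilon/2$ by bisection with the ExactQCQP oracle. This completes the proof of Theorem 1(a).

## 4 Positive definite kernels

When the kernels are positive definite, $J$ is strongly convex, and the ellipsoid method approximates the unique solution $\alpha^*$ in polynomial time. The optimal weights are the solutions of a system of linear inequalities determined by $\alpha^*$. In this section, we show that this system can be as hard as any linear program with circuit coefficients, and that there is no further difficulty.

### 4.1 Kernels close to the identity

Let $A\xi+b\le0$ be an instance of CircuitLP. By Lemma 3, we may decrease $b$ slightly so that the system is either infeasible, or satisfies $A\xi^0+b\le-\tau e$ for some $\xi^0$ and $\tau>0$.

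Apply Lemma 4 with the ordinary product, and generate $\delta$ from $\sigma$ by repeated squaring. This gives gate equations

$$g_1=\sigma-z_1=0,\qquad g_k=P_k(z_1,\dots,z_{k-1})-z_k=0\quad(2\le k\le K),$$

where the $P_k$ are quadratic forms. Let $z^\circ$ be their solution, and let $x=(z,u)$. Using the gates with values $\omega A_{li}$, $\omega b_l$ and $\omega^2$, we form quadratic forms $p_l(x)$ such that

$$p_l(z^\circ,\omega^2\xi)=\omega^3(A\xi+b)_l .$$

Put $\mu=1/(1000K)$. For each function $r$ in the list $0,g_1,\dots,g_K,p_1,p_2,\dots$, define

$$q_r(x)=\|x\|^2+\beta\Big(r(x)-\mu\sum_kg_k(x)\Big).$$

We turn these quadratics into kernels. Pad $x$ with unused coordinates so that its dimension is $n'-1$, where $n'$ is a power of $4$. Let $U$ be the normalized Sylvester-Hadamard matrix of order $n'$ without its constant row. It is rational. By homogenization, there is a symmetric rational matrix $E_r$ with

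$$\zeta^\top E_r\zeta=q_r(U\zeta)-\|U\zeta\|^2\qquad\text{whenever }e^\top\zeta=1 .$$

Take $n'$ positive points followed by $n'$ negative points, and set

$$K_r=\begin{pmatrix}I&-E_r\\-E_r&I\end{pmatrix}.$$

These kernels have unit diagonal. An inverse-polynomial $\beta\le10^{-4}$ ensures that $\|K_r-I\|\le0.01$.

**Lemma 8** *Let $C\ge2$. For a small enough inverse-polynomial $\sigma$ and polynomially many squarings, every optimal $\eta$ gives $K_0$ weight at least $0.99$ if the linear system is feasible, and weight zero otherwise.*

The proof is in Appendix C. This reduces CircuitLP to Gap.

### 4.2 An algorithm based on linear programming

For the converse, we store numbers as circuits. A CircuitLP oracle compares such numbers. It also finds optimal solutions of linear programs: write the primal-dual system, make inequalities tight one at a time whenever feasibility is preserved, and finish by Gaussian elimination. So it suffices to count arithmetic operations, comparisons and linear programs. We call all of these *steps*.

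Let $L$ be the input length. We write $\Gamma$ for computable bounds of size $2^{\mathrm{poly}(L)}$, which may change from line to line.

**Proposition 9** *Let $q_1,\dots,q_N$ be rational quadratics on $\mathbb R^n$ with positive definite Hessians. The minimizer $z^*$ of $f=\max_jq_j$ can be approximated within $2^{-2^k}$ in $\mathrm{poly}(L,k)$ steps.*

No nondegeneracy is assumed, so the usual analysis of Newton's method does not apply. Instead we maintain upper bounds on the optimal multipliers and slacks, and extrapolate their logarithms. Long steps guided by such information go back to Vavasis and Ye (1996).

Scale so that $\nabla^2q_j\succeq2I$. Let $s_j^*=f(z^*)-q_j(z^*)$, and fix an optimal multiplier $\lambda^*\in\Delta$. Call $\bar\lambda\in(0,1]^N$ *valid at level $\nu$* if

$$\lambda_j^*\le\bar\lambda_j\quad\text{and}\quad s_j^*\le\nu/\bar\lambda_j\qquad\text{for all }j .$$

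A *solution at level $\nu$* consists of a point $z$ with $\|z-z^*\|^2\le\nu$, and a vector that is valid at level $\nu$ and whose entries are powers of two. Appendix D proves the following two lemmas.

**Lemma 10 (short step)** *Given $z$, $0<r\le\Gamma$ and $\nu\in[r^2/\Gamma,r^2]$, with $\nu\ge2^{-2^{O(k)}}$, we can either return a solution at level $\nu$ or report failure, in $\mathrm{poly}(L,k)$ steps. Failure does not occur if $\|z-z^*\|\le r$.*

**Lemma 11 (long step)** *Given a candidate $\bar\lambda\in(0,1]^N$ and $\nu\in[2^{-2^{k+2}},1]$, we can either return a solution at level $\nu$ or report failure, in $\mathrm{poly}(L,k)$ steps. Failure does not occur if the candidate is valid at level $\nu$.*

**Proof of Proposition 9.** We keep a current valid pair $(\bar\lambda,\nu)$ and an earlier one $(\bar\lambda^0,\nu_0)$. Short steps from $z=0$ provide these at levels $\nu_0=1$ and $\nu=1/2$.

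Whenever a new valid pair $(\bar\lambda',\nu')$ replaces the current one, we first clip $\bar\lambda'_j$ to the interval $[(\nu'/\nu)\bar\lambda_j,\bar\lambda_j]$. This preserves validity. It also makes the $2N$ upper bounds $\bar\lambda_j$ and $\nu/\bar\lambda_j$ nonincreasing over time. All of them are powers of two.

While $\nu>2^{-2^{k+1}}$, try a long step with candidate $(\bar\lambda_j^2/\bar\lambda_j^0)_j$ at level $\nu^2/\nu_0$.

- If it succeeds, its output becomes the current pair.
- If it fails, copy the current pair into $(\bar\lambda^0,\nu_0)$, and take a short step to level $\nu/2$.

Each success doubles $\log(\nu_0/\nu)$, so there are $O(k)$ consecutive successes.

At a failure, the candidate is invalid. Hence one of the $2N$ bounds, say $\bar t\ge t^*$, satisfies $\bar t^2/\bar t^0<t^*$. Put

$$E=\lfloor\log_2(\bar t/t^*)\rfloor,\qquad E^0=\lfloor\log_2(\bar t^0/t^*)\rfloor .$$

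Since $\bar t$ and $\bar t^0$ are powers of two, we get $0\le E<E^0/2$. Also $E^0-E\le\log_2(\nu_0/\nu)\le2^{k+1}$, so $E^0<2^{k+2}$. The integer $E$ never increases, so each bound causes $O(k)$ failures. In total there are $O(Nk^2)$ long steps. ∎

### 4.3 Recovering the weights

Let $c_i(\alpha)$ range over the functions $0$, $-\alpha_i$, $\alpha_i-C$ and $\pm y^\top\alpha$. Clipping to the box and then lowering the heavier class shows that the $\ell_1$-distance from $\alpha$ to $\mathcal A$ is at most $(2n+1)\max_ic_i(\alpha)$. Since $J$ is $\Gamma$-Lipschitz near $\mathcal A$, there is an $M\le\Gamma$ for which $\alpha^*$ is a local, and hence global, minimizer of

$$f=\max_{j,i}q_{ji},\qquad q_{ji}=J_j+Mc_i .$$

If $\lambda$ is an optimal multiplier for $f$, then $\eta_j=\sum_i\lambda_{ji}$ is optimal for $(S)$. Indeed, on $\mathcal A$ we have $\sum_j\eta_jJ_j\ge\sum\lambda_{ji}q_{ji}\ge J(\alpha^*)$.

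Use Proposition 9 to find $z$ within $\delta/\Gamma$ of $\alpha^*$. One more linear program then finds $\lambda\in\Delta$ with

$$\Big\|\sum\lambda_{ji}\nabla q_{ji}(z)\Big\|_\infty\le\delta,\qquad\sum\lambda_{ji}\big(f(z)-q_{ji}(z)\big)\le\delta .$$

By compactness, every such $\lambda$ is within $\ell_1$-distance $\varepsilon/2$ of an optimal multiplier when $\delta$ is small enough. By Lemma 3, this requires only a polynomial $k$ in Proposition 9. Rounding $\eta$ to binary completes the proof of Theorem 1(b).

## 5 Regularized support kernel machine

In this section, we give a lower bound that needs no complexity assumption. MY regularization adds $\frac{a^2}2\sum_j\|w_j\|^2$ to the SKM objective. Let $\gamma_j=(\alpha^\top D(y)K_jD(y)\alpha)^{1/2}$. Bach et al. (2004, Appendix C) show that the dual minimizes

$$G(\alpha)=\min_{\gamma\ge0}\Big\{\tfrac12\gamma^2+\tfrac1{2a^2}\sum_j(\gamma_j-\gamma)_+^2\Big\}-e^\top\alpha$$

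over $\mathcal A$. They estimate the weights by $\tilde\eta_j=(\gamma_j/\gamma-1)_+/a^2$, and these numbers sum to one.

**Theorem 12** *For every $m\ge3$, there are $m$ kernels on at most $8m$ labelled points, with unit diagonal, entries of $O(\log m)$ bits and $\|K_j-I\|\le0.01$, with the following property. For every $C\ge2$, the optimal weight vector $\eta$ is unique, and the exact minimizer of $G$ gives*

$$\|\tilde\eta-\eta\|_\infty\ge0.48\qquad\text{whenever}\qquad2^{-2^m}\le a\le1 .$$

The proof, in Appendix E, uses the chain of squares familiar from error bounds for convex quadratic systems (Wang and Pang, 1994). A continuation scheme that halves $a$ at each stage needs about $2^m$ stages to obtain the first digit of the weights. This is consistent with Theorem 1 of Bach et al. (2004), whose stopping criterion is met long before that.

## 6 Conclusion

Passing from one kernel to several preserves convexity, but it makes approximating the solution as hard as exact arithmetic. The difficulty is that of CircuitLP for positive definite kernels, and that of exact convex QCQP in general. These are worst-case statements, and the hard instances rest on near-ties between kernels.

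A strongly polynomial algorithm for linear programming has recently been claimed (see the discussion in Adler and von Stengel, 2026). We do not rely on it. Any such algorithm that uses only arithmetic operations and comparisons makes CircuitLP, and so the positive definite case, equivalent to PosSLP. We do not know whether the general case reduces to the positive definite one.

## Appendix A. Proofs of Lemmas 5 and 6

**Lemma 5.** Let $f=\max_lf_l$. Choose $M_0$, $M_1$ and $M_2$ large enough, in that order. Set $\tau=1/M_2$ and $\epsilon=M_1\tau$. Let the $H_l$ be the functions $f_l-1000\tau$ and the function $\tau(M_0\xi_2-1000)$. Then

$$F/\tau=M_1\xi_1+\max(0,\ M_2f-1000,\ M_0\xi_2-1000).$$

If the program is infeasible, then $\min f>0$, so $H>0$ everywhere for large $M_2$. Otherwise, let $v^*$ be its optimal value.

Suppose the answer is yes, with witness $\xi^0$. Then $H(\xi^0)\le-1000\tau$ and $F(\xi^0)/\tau=M_1v^*$. Since $|\xi_1|\le R+f$, any point with a smaller value of $F$ has $f\le O(1/M_2)$. By compactness, it has $\xi_1\ge v^*-1/M_1$ for large $M_2$. Hence $F(\xi^0)\le\min F+\tau$.

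Suppose the answer is no. For large $M_0$, every optimal solution has $M_0\xi_2>1000$. So there is $v'>v^*$ such that all feasible points with $M_0\xi_2\le1000$ have $\xi_1>v'$. Take $M_1(v'-v^*)>M_0R$. For large $M_2$, compactness shows that $H\le0$ implies $\xi_1\ge v'$, and thus $F/\tau>M_1v^*+M_0R$. This exceeds the value of $F/\tau$ at an optimal solution of the program. So $H>0$ at every minimizer of $F$.

Three applications of Lemma 3 give $M_0,M_1,M_2$ as circuit numbers of polynomial size. ∎

**Lemma 6.** In this proof the instance is fixed and $\delta\to0$. We use the facts that $s'$ is odd, that $s'(a)\sim a$, and that $T(a,v)\ge s'(a)v$, with an error $O(v^2)$ near the origin.

Fix $\xi$, and put $v=\omega^6\xi$ and $u=v/s'(a_0)$. Then $p_i^\pm=O(\omega^8)-\kappa$, and so

$$p_l/\omega^8\to H_l(\xi),\qquad p_*/\omega^8\to\epsilon\xi_1,\qquad p_i^\pm/\omega^8\to-\infty.\tag{2}$$

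The optimal value $W$ of $(R_\delta)$ is therefore at most $\omega^8(\min F+o(1))$.

Conversely, take an optimal $(t,u,v)$ and put $\xi=v/\omega^6$. The rows for the bounds give $t/\omega^8\ge(1-o(1))\|\xi\|_\infty-O(1)$, while $p_*/\omega^8\ge-(\frac12+o(1))\|\xi\|_\infty$. Hence $\xi$ and $t/\omega^8$ are bounded.

The rows $p_i^\pm$ give $|s'(a_0)u_i-v_i|\le t+\kappa=O(\omega^7)$, so $u/\omega^4=\xi+o(1)$. It follows that

$$t/\omega^8\ge\max(0,H(\xi))-o(1),\qquad W/\omega^8\ge F(\xi)-o(1).$$

Thus $W/\omega^8\to\min F$, and every limit point of $\xi$ minimizes $F$. If the answer is no, Lemma 5 gives $t>0$ for small $\delta$.

If the answer is yes, use the Lagrangian inequality $W\le p_*+\sum_p\lambda_pp$, which holds at every $(u,v)$. Evaluating it at the point (2) for $\xi^0$ gives

$$\min F\le F(\xi^0)-1000\tau(1-\lambda_*)+o(1).$$

Hence $1-\lambda_*\le0.001+o(1)$. ∎

## Appendix B. Proof of Lemma 7

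We write $P$ for polynomial bounds in the number of variables and constraints. Choose $\mu$, then $\theta$, then $\sigma$, each small enough.

We first locate the optimum. For a feasible point, let $Z=\sum_{k=0}^K(1-c_k)$. Then $|z_k|\le Z$ for every gate, and every $z'\ge-Z$. Write $p_*=z'_*-z_k$ for the appropriate gate $k$. The loss $1+\mu(K+1)-g^\top x$ equals $(1-h)+\theta p_*+\mu Z$, so it is at least

$$(1-h)+\theta(z'_*+Z)+(\mu-2\theta)Z .$$

All three terms are nonnegative. Evaluating the gates exactly and taking $u=v=0$ gives a feasible point of loss at most $P\sigma$. So at an optimum, $1-h$, $Z$, $z'_*$ and all rows are at most $P\sigma/\theta$.

Every other $z'$ has coefficient at least one in some $p_l$ or in some sum $p_i^++p_i^-$. The remaining terms of that expression total at least $-PZ$. So $z'\le P\sigma/\theta$ as well.

Consequently, all $c_k$ and $c'$ are within $P\sigma/\theta$ of $1$. The disc constraints then bound all $|\ell_k|$ and $|\ell'|$, and hence all $|u_i|$ and $|v_i|$, by $\rho=P\sqrt{\sigma/\theta}$. In particular, $h$ and all the quantities $h+\theta p$ are positive.

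We now read the equation $g=\sum_j\lambda_jB_j^\top B_jx$ one coordinate at a time.

- Coordinate $h$ shows that the multipliers of the second line sum to one.
- A coordinate $c'$ occurs in no form $\ell_k$ or $\ell'$. The multiplier of its disc is therefore at most $P\theta$.
- Coordinate $c_k$ gives $|\lambda_kc_k-\mu|\le P\theta+P\rho\max_{0\le i\le K}\lambda_i$.

For suitable inverse-polynomial parameters, this yields $\mu/2\le\lambda_k\le2\mu$ for $0\le k\le K$, and property 2 follows. These multipliers are positive, so their constraints are tight, which gives property 1.

Finally, fix the gates at their values. The variables $z'$ have positive coefficients in the rows and in $p_*$, and their smallest feasible values are $s(\ell')$. Eliminating them leaves $(R_\delta)$, with objective and constraints multiplied by $\theta$. This gives property 3. ∎

## Appendix C. Proof of Lemma 8

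Let $q=\max_rq_r$, with minimizer $x^*$. Average the $q_r$ with weight $\mu$ on each gate and the rest on $r=0$. This shows that $q(x)\ge\|x\|^2$. Since $q(0)\le\beta\sigma$, both $q(x^*)$ and $\|x^*\|^2$ lie in $[0,\beta\sigma]$.

*Reduction to $q$.* Ignore the box constraints for the moment. The function $J$ is strictly convex and is unchanged by exchanging the two halves of $\alpha$. Its minimizer is therefore $(S\zeta,S\zeta)$, with $e^\top\zeta=1$ and $S>0$. At such points,

$$J=S^2\big(1/n'+q(U\zeta)\big)-2S .$$

Hence $\zeta=e/n'+U^\top x^*$ and $S=(1/n'+q(x^*))^{-1}$. For small $\sigma$, all coordinates of $\alpha$ lie in $[1/2,3/2]$, so the box is inactive.

For weights supported on the active kernels, stationarity in $S$ is automatic. Stationarity in the antisymmetric directions holds by symmetry. So the optimal kernel weights are exactly the optimal multipliers of $\min q$.

*The gates are active.* The only linear term of $g_k$ is $-z_k$, and the $p_l$ have none. Stationarity in $z_k$ at a point $x$ therefore gives

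$$|\eta_{g_k}-\mu|\le P\|x\|/\beta.\tag{3}$$

At $x^*$, the right side is at most $\mu/2$ for small $\sigma$. So all gates are active, and their total weight is at most $0.0015$.

*Infeasible case.* If $\eta_0>0$, then $r=0$ is active too. Hence $g_k(x^*)=0$ for all $k$, and $p_l(x^*)\le0$ for all $l$. This makes $u^*/\omega^2$ a solution of the linear system. So infeasibility forces $\eta_0=0$.

*Feasible case.* Let $u^\circ$ minimize $\|u\|^2$ subject to $\beta p_l(z^\circ,u)\le0$, and let $\eta_{p_l}$ be any multipliers of this problem. Evaluating its Lagrangian at $\omega^2\xi^0$ gives

$$0\le\omega^4\|\xi^0\|^2-\beta\omega^3\tau\sum_l\eta_{p_l}.$$

Since $\omega\le\delta$, Lemma 3 lets us assume that $\omega\|\xi^0\|^2/\tau\le\sqrt\delta$ and $\omega^2\|\xi^0\|\le\delta$. Thus $\sum_l\eta_{p_l}\le\sqrt\sigma/\beta\le0.001$, and $\|(z^\circ,u^\circ)\|\le P\sigma$.

Stationarity in $z$ at $(z^\circ,u^\circ)$ is a linear system for the gate weights whose matrix is close to the identity. Its solution satisfies (3). Giving the remaining weight to $r=0$ verifies the optimality conditions, so $x^*=(z^\circ,u^\circ)$.

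Every optimal $\eta$ now restricts to multipliers of the problem in $u$. Hence $\eta_0\ge1-0.0015-0.001>0.99$. ∎

## Appendix D. Proofs of Lemmas 10 and 11

**Lemma 10.** We use a folding approximation of the square, as in Ben-Tal and Nemirovski (2001) and Yarotsky (2017). Given $|t_0|\le1$, consider the linear program

$$\min\ \sum_{i<I}(2^{-i}a_i-4^{-i-1})\quad\text{s.t.}\quad|t_i|\le a_i\le2^{-i},\qquad t_{i+1}=a_i-2^{-i-1}.$$

The $i$-th term equals $a_i^2-t_{i+1}^2$, so the minimum lies in $[t_0^2-4^{-I},t_0^2]$.

Let $\epsilon=\nu/16$, and let $B$ be the $\ell_\infty$-ball of radius $2r$ about $z$. Expand $q_j$ at $z$, and write its quadratic part as a positive rational combination of squares. With $I=\mathrm{poly}(L)$, we obtain convex functions $\tilde q_j$, represented by linear programs, with $q_j-\epsilon\le\tilde q_j\le q_j$ on $B$.

Let $z'$ minimize $\tilde f=\max_j\tilde q_j$ on $B$. By strong convexity, $z'$ is within $\sqrt\epsilon\le r/4$ of the minimizer of $f$ on $B$. Report failure if $\|z'-z\|_\infty>3r/2$. This cannot happen when $\|z-z^*\|\le r$. If there is no failure, the minimizer of $f$ on $B$ is interior, so it equals $z^*$.

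Put $v=\tilde f(z')+2\epsilon$, so that $\epsilon\le v-f(z^*)\le2\epsilon$. For each $j$, compute

$$\bar s_j=\max\{v-\tilde q_j(x):\ x\in B,\ \tilde f(x)\le v\}.$$

Taking $x=z^*$ shows that $\bar s_j\ge s_j^*+\epsilon$. At any feasible $x$,

$$\sum_i\lambda_i^*\big(v-\tilde q_i(x)\big)\le v+\epsilon-f(z^*)\le3\epsilon,$$

and every term is nonnegative. Thus $\lambda_j^*\bar s_j\le3\epsilon$. Round $\min(1,3\epsilon/\bar s_j)$ up to a power of two, by bisection on the exponent. The resulting vector is valid at level $6\epsilon\le\nu$. ∎

**Lemma 11.** We use a step of stabilized Newton type (Wright, 1998). Let $j_0$ maximize $\bar\lambda_j$. Put $p_j=\bar\lambda_j(q_j-q_{j_0})$, and let $G(x)$ be the Jacobian of $p$.

Suppose that $\|z-z^*\|\le r\le1$ and $\nu\le r^2$, and let $0<\rho\le1$. By linear programming, find $\lambda\in\Delta$ with $\lambda\le\bar\lambda$ that minimizes $\|\sum_j\lambda_j\nabla q_j(z)\|_\infty$. Then solve a linear system to find the minimizer $z^+$ of

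$$\Psi(x)=\sum_j\lambda_jq_j(x)+\frac{\rho^2}{r^2}\,\|p(z)+G(z)(x-z)\|^2 .$$

*Claim. If $\bar\lambda$ is valid at level $\nu$, and $G(z^*)$ has no singular value in $(\rho r,\ r/\rho^2)$, then $\|z^+-z^*\|\le\Gamma\rho r$.*

Let $g=\sum_j\lambda_j\nabla q_j(z^*)$. Since $\lambda^*$ is feasible for the linear program, $\|g\|\le\Gamma r$. Moreover, $g=G(z^*)^\top\zeta$, where $\zeta_j=(\lambda_j-\lambda_j^*)/\bar\lambda_j\in[-1,1]$. Split $\zeta=\zeta'+\zeta''$ along the large and the small singular values. Then

$$\|\zeta'\|\le\Gamma\rho^2,\qquad\|G(z^*)^\top\zeta''\|\le\Gamma\rho r .$$

Put $d=z^+-z^*$, $b=p(z)+G(z)(z^*-z)$ and $c=b+G(z)d$. Validity gives $|p_j(z^*)|\le2\nu$, so $\|b\|\le\Gamma r^2$. The inequality $\Psi(z^+)\le\Psi(z^*)$ gives

$$g^\top d+\|d\|^2+\frac{\rho^2}{r^2}\|c\|^2\le\Gamma\rho^2r^2 .$$

Since $\|G(z^*)d\|\le\|c\|+\|b\|+\Gamma r\|d\|$, we also have

$$|g^\top d|\le\Gamma\rho^2\|c\|+\Gamma\rho^2r^2+\Gamma\rho r\|d\| .$$

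Finally, $\Gamma\rho^2\|c\|\le\rho^2\|c\|^2/r^2+\Gamma^2\rho^2r^2/4$. Together these give $\|d\|^2\le\Gamma\rho^2r^2+\Gamma\rho r\|d\|$, which proves the claim.

The long step starts from a solution at level $r^2=1$ and proceeds in rounds until $r^2\le\nu$. In each round, compute $z^+$ for every $\rho=2^{-2^i}$ with $0\le i\le k+2$. Apply Lemma 10 to each $z^+$, with radius $\Gamma\rho r$ and level $(\rho r)^2$. Keep the successful output of smallest level. If there is none, use Lemma 10 at the current point to halve $r$. Every retained solution is correct, whether or not the candidate is valid.

Suppose the candidate is valid. On the axis $\log_2(1/r)$, mark the at most $n$ positions of the nonzero singular values of the fixed matrix $G(z^*)$. If the nearest mark is at distance $D$, the claim shows that a round advances by at least

$$\max\big(1,\ \tfrac14\min(D,2^{k+2})\big).$$

Between consecutive marks, the distance from the previous mark first grows geometrically, and then the distance to the next one shrinks geometrically. Each interval thus takes $O(k)$ rounds, and $O(nk)$ rounds suffice in total. Report failure if this budget is exceeded, or if the linear program for $\lambda$ is infeasible. ∎

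## Appendix E. Proof of Theorem 12

Use the construction of Section 4.1 with no variables $u$, with the $K=m-2$ gates $z_1=\sigma$ and $z_k=z_{k-1}^2$, and with the single form $p_1=-z_K^2$. Take $\sigma\le2^{-16}$. The number of points is $n=2n'\le8m$.

As in Appendix C, the minimizer of $q$ is $z^\circ$, and $0<z_K^\circ\le2^{-2^{m+1}}$. The kernel of $p_1$, which we index by $1$, is inactive. Stationarity determines the gate weights. So $\eta$ is unique, with $\eta_1=0$ and $\eta_0\ge0.99$.

Let $\alpha$ minimize $G$, and let $\hat\gamma=\max_j\gamma_j$. Keeping only the largest term of the sum in $G$, and using $G\le J$, we get

$$\frac{\hat\gamma^2}{2(1+a^2)}-e^\top\alpha\le G(\alpha)\le J(\alpha^*)\le J(e)\le-0.495\,n .$$

Since $\gamma_j^2\ge0.99\|\alpha\|^2$ and $a\le1$, this gives $0.495\,n\le e^\top\alpha\le4.05\,n$. It also gives

$$J(\alpha)-J(\alpha^*)\le\frac{a^2\hat\gamma^2}{2(1+a^2)}\le a^2e^\top\alpha .$$

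Strong convexity then yields $\|\alpha-\alpha^*\|\le3a\sqrt n$.

Write $\alpha=(\alpha^+,\alpha^-)$, and let $U_K$ be the row of $U$ for the coordinate $z_K$. For $a\ge2^{-2^m}$, we have $|U_K\alpha^\pm|\le3a\sqrt n+nz_K^\circ\le4a\sqrt n$. Therefore

$$|\gamma_0^2-\gamma_1^2|=2\beta\,|U_K\alpha^+|\,|U_K\alpha^-|\le32\beta na^2 .$$

The bound $\tilde\eta_j\le1$ gives $\gamma\ge\hat\gamma/2$, and every $\gamma_j^2$ is at least $0.99(0.495)^2n\ge n/5$. Hence $\gamma(\gamma_0+\gamma_1)\ge n/5$, and

$$|\tilde\eta_0-\tilde\eta_1|\le\frac{|\gamma_0^2-\gamma_1^2|}{a^2\gamma(\gamma_0+\gamma_1)}\le160\beta\le0.016 .$$

Since $\eta_0-\eta_1\ge0.99$, one of the two estimates is wrong by more than $0.48$. ∎
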